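# A Power Law for Over-Squashing in Riemannian Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemannian graph neural network averages the features of neighboring nodes in the tangent space at a reference point. The known sensitivity bound allows curvature to contribute a constant factor at every layer, which suggests that it could cancel over-squashing. We study how much the best choice of reference points can gain, for networks whose node-wise maps do not move features away from the origin. Where the Euclidean bound is a random-walk probability $P$, the Riemannian bound is a constant times $P^{1-\theta}$, at every depth. In hyperbolic space of curvature $k$, with inputs in a ball of radius $R$, put $\rho=\sqrt{-k}R$. The optimal $\theta$ lies between $\rho$ and $\sinh\rho$ whenever $\sinh\rho<1$. For $\rho>1$, averaging alone can make sensitivity grow exponentially. On an arbitrary manifold we find the optimal exponent to leading order. It depends on the largest absolute sectional curvature at the origin, so positive curvature helps as much as negative curvature.

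## 1 Introduction

A message-passing network suffers from *over-squashing* when the output at a node barely depends on distant inputs [1]. This is usually quantified by the Jacobian of the feature of node $i$ after $\ell$ layers with respect to the input at node $j$. In Euclidean networks, its norm is at most a product of Lipschitz constants times $(\tilde A^\ell)_{ij}$, where $\tilde A$ is the normalized adjacency matrix [2, 3]. On trees, this entry is exponentially small in the distance.

Balla [4] asked whether a curved feature space can offset the decay. That work extends hyperbolic GNNs [5, 6] to Riemannian GNNs (RGNNs), in which node $i$ aggregates at a reference point $p(i,\ell)$. Its bound has an additional factor $\beta^\ell$, with $\beta>1$ in negative curvature. Three questions are left open: how to choose $p(i,\ell)$, whether $\beta^\ell$ actually compensates for $(\tilde A^\ell)_{ij}$, and what happens in variable curvature.

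One case is understood. If all operations take place in a single tangent space, consecutive exponential and logarithmic maps cancel [5], and the curvature factor appears only once [7, §5.2]. This argument does not apply when the reference point changes. Other recent studies examine the benefit of hyperbolic GNNs through benchmarks and embedding distortion [8, 9]. We know of no earlier lower bound, or depth-independent upper bound, for changing reference points.

We prove both, under the assumptions of Section 2. The best possible gain is a *power of the topological term*, and we determine this power up to a factor $\sinh\rho/\rho$ in hyperbolic space and to leading order on every manifold. The lower bounds use regular graphs, identity weights and activations, and two reference points.

The proofs treat backpropagation as a martingale transform along a random walk. The method, the function $(1-y)e^y$, and the zigzag pattern in our example come from Burkholder's sharp inequalities for bounded martingales [10, 11]. Kendall [12] and Picard [13] used convexity and moment estimates to control how a manifold-valued martingale depends on its terminal value. They work with one fixed connection, whereas an RGNN may choose a new connection at every step.

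## 2 Riemannian GNNs

Appendix A collects the geometric facts that we use. Let $(\mathcal M,g)$ be a complete smooth Riemannian manifold of dimension at least two. Fix an origin $o$, and let $\mathbb B_R$ be the closed ball of radius $R$ around it. Inputs lie in $\mathbb B_R$ and reference points lie in $\mathbb B_r$. We assume that no point of $\mathbb B_R$ is in the cut locus of a point of $\mathbb B_r$. In hyperbolic space this is automatic, and we allow $r=\infty$.

The update is

$$
x_i^{(\ell+1)}=\sigma_{i,\ell}\Big(\exp_p\Big(\sum_j\tilde A_{ij}\log_p x_j^{(\ell)}\Big)\Big),\qquad p=p(i,\ell)\in\mathbb B_r. \tag{1}
$$

The matrix $\tilde A$ is nonnegative with unit row sums. This covers mean aggregation on any graph, and the symmetric normalization of [4] on regular graphs. As in [4], the function $p$ is arbitrary but is held fixed when inputs are perturbed.

The node-wise map $\sigma_{i,\ell}$ contains both the weights and the activation. The layer of [4] corresponds to $\sigma_{i,\ell}=\sigma\circ\exp_p\circ W^{(\ell)}\circ\log_p$. We call the network **centered** if every node-wise map satisfies

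$$
d(o,\sigma_{i,\ell}(x))\le d(o,x)\qquad(x\in\mathbb B_R).
$$

We write $c$ for a common Lipschitz constant of these maps, and assume that they are differentiable where they are evaluated. Every $1$-Lipschitz map fixing $o$ qualifies. In hyperbolic space, this includes linear maps of norm at most one and ReLU, applied at the origin as in [6] (Appendix A.3).

Let $J_{ij}=\partial x_i^{(\ell)}/\partial x_j^{(0)}$. For a set $S$ of nodes, define

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_S^{(0)}}\right\|=\max_{|v_j|\le1}\Big|\sum_{j\in S}J_{ij}v_j\Big|=\max_{|\xi|=1}\sum_{j\in S}|J_{ij}^\top\xi|,
\qquad (\tilde A^\ell)_{iS}=\sum_{j\in S}(\tilde A^\ell)_{ij}.
$$

All norms are Riemannian. For $S=\{j\}$, the first quantity is the usual spectral norm of the Jacobian.

## 3 Sensitivity Analysis

We look for bounds of the form

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_S^{(0)}}\right\|\le C\,c^\ell\,\big((\tilde A^\ell)_{iS}\big)^{1-\theta}. \tag{2}
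$$

Let $\theta_*(R,r)$ be the infimum of the $\theta\ge0$ for which one constant $C$ works for all graphs, depths, centered networks, inputs, and pairs $(i,S)$ with $(\tilde A^\ell)_{iS}>0$. In Euclidean space, $\theta_*=0$. In general, $\theta_*$ is the largest fraction of the decay rate that the geometry can remove.

A **$p$-line** is a curve whose image under $\log_p$ is an affinely parametrized segment. A vector or covector field is **$p$-constant** if its components in the chart $\log_p$ are constant. The following lemma reduces (2) to a statement about a single $p$-line.

**Lemma 1.** *Let $\lambda\ge1$ and let $\phi:[0,R]\to(0,\infty)$ be nonincreasing. Suppose that, for every $p\in\mathbb B_r$, the set $\log_p(\mathbb B_R)$ is convex, and that*

$$
\Phi(x,\xi)=\phi(d(o,x))\,|\xi|^\lambda
$$

*is concave along every $p$-line in $\mathbb B_R$ whenever the covector field $\xi$ is $p$-constant. Then (2) holds with $\theta=1/\lambda$ and $C=(\phi(0)/\phi(R))^{\theta}$.*

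The proof is in Appendix C. The main work is to find one $\phi$ that serves all reference points at once.

**Theorem 1.** *Let $\mathcal M$ be hyperbolic space of curvature $k<0$, allow arbitrary reference points, and put $\rho=\sqrt{-k}R$.*

*(a) If $\sinh\rho<\theta\le1$, then every centered network satisfies*

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_S^{(0)}}\right\|\le\Big(\frac{\theta}{\theta-\sinh\rho}\Big)^{\theta}c^\ell\,\big((\tilde A^\ell)_{iS}\big)^{1-\theta}.
$$

*(b) If $0\le\theta<\rho$, then (2) fails by a factor exponential in $\ell$. It does so on regular graphs of a fixed degree, with two reference points and with all node-wise maps equal to the identity.*

*In particular, whenever $\sinh\rho<1$,*

$$
\rho\le\theta_*(R,\infty)\le\sinh\rho .
$$

The proof is in Appendix D. The two exponents differ by less than $5\%$ for $\rho\le1/2$. The constant in (a) is independent of the graph, the depth, the dimension and the location of the reference points. For comparison, the argument of [4] gives $c^\ell\beta(r+R)^\ell(\tilde A^\ell)_{ij}$, where

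$$
\beta(t)=\frac{\sinh(\sqrt{-k}\,t)}{\sqrt{-k}\,t}.
$$

The factor $\beta(r+R)^\ell$ is unbounded in both $\ell$ and $r$.

For $c=1$, the theorem has two further consequences.

- **There is a stability threshold.** Take $\theta=1$. If $\rho<\operatorname{arsinh}1\approx0.881$, the sensitivity to all inputs together is bounded uniformly in depth. If $\rho>1$, it can grow exponentially.
- **Large gains reach few nodes.** Fix a unit covector $\xi$ and $\tau>0$, and let $S$ be the set of $j$ with $|J_{ij}^\top\xi|\ge\tau(\tilde A^\ell)_{ij}$. Part (a) gives $(\tilde A^\ell)_{iS}\le\frac{\theta}{\theta-\sinh\rho}\,\tau^{-1/\theta}$.

We next turn to variable curvature.

**Theorem 2.** *Let $k$ and $K$ be the least and greatest sectional curvatures of $\mathcal M$ at $o$. There are constants $C_0,r_0>0$ such that, for each $0<r<r_0$ and all sufficiently small $R>0$,*

$$
\Big|\theta_*(R,r)-\tfrac13\max\{|k|,|K|\}\,rR\Big|\le C_0\,r^2R .
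$$

*In hyperbolic space, for every finite $r>0$,*

$$
\lim_{R\to0}\frac{\theta_*(R,r)}{R}=\frac{d}{dr}\log\beta(r).
$$

*The lower bounds are obtained with networks of the kind described in Theorem 1(b).*

The proof is in Appendix E. The heuristic argument in [4] predicts that positive curvature obstructs information flow and can outweigh the benefit of negative curvature. With optimal reference points, the two signs instead have the same leading-order effect, and they do not cancel.

## 4 Results on Trees

All our lower bounds come from one construction. Write $\Gamma_p$ for the difference between the Levi-Civita connection and the flat connection of the chart $\log_p$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$ and $\gamma'(0)=u$. Let $p,p'$ be the points $\gamma(-r),\gamma(r)$, in either order. The operator

$$
B=\tfrac12\big(\Gamma_p(u,\cdot)-\Gamma_{p'}(u,\cdot)\big)
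$$

on $T_o\mathcal M$ is symmetric, by (5) below.

**Proposition 1.** *Let $0\le\theta<R\,\lambda_{\max}(B)$. There are a degree $\Delta$ and a number $\tau>1$ with the following property. For every even $\ell\ge2$, some network on a finite $\Delta$-regular graph, with $\tilde A=(A+I)/(\Delta+1)$, identity node-wise maps and reference points in $\{p,p'\}$, satisfies*

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_S^{(0)}}\right\|\ge\tau^\ell\,\big((\tilde A^\ell)_{iS}\big)^{1-\theta}>0
$$

*for some $i$, $S$ and inputs in $\mathbb B_R$.*

The construction is in Appendix B. The features along a subtree alternate between two nearby points $\gamma(\pm\delta)$, and the rest of the tree holds them in place. The reference points alternate as well, so that a transverse perturbation is stretched on both kinds of hop.

The binary tree is the test case of [4]. In the $3$-regular tree, nodes at distance $\ell$ have $(\tilde A^\ell)_{ij}=4^{-\ell}$. If $\sinh\rho<1$ and $c=1$, Theorem 1 shows that their sensitivity decays exponentially for *every* choice of reference points, even when $\beta>4$. On the other hand, the construction gives exactly

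$$
\|J_{ij}\|=4^{-\ell}\left(\frac{\beta(r+R/9)}{\beta(r-R/9)}\right)^{\ell}. \tag{3}
$$

The ratio tends to $e^{2\rho/9}$ as $r\to\infty$. So for $\rho>9\log2$, curvature removes the decay between any one prescribed pair of nodes.

On the unit sphere with $R<r$ and $r+R<\pi$, exchanging $p$ and $p'$ gives (3) with $\beta(t)$ replaced by $t/\sin t$. The ratio again exceeds one. This contradicts the case $0\le k<K$ of Theorem 1 in [4]. The reason is that the bound on $\|D\log_p\|$ in Lemma 2 of [4] is inverted: by Gauss's lemma, this norm is always at least one. The hyperbolic bound quoted above is unaffected.

## 5 Discussion

For centered networks with features in a small ball, optimal reference points remove a definite fraction of the decay rate, and no more. In hyperbolic space, this fraction is $\sqrt{-k}R$ to first order. The transition to unbounded sensitivity occurs between $\sqrt{-k}R=\operatorname{arsinh}1$ and $\sqrt{-k}R=1$. We have not determined its exact location, nor closed the gap between $\rho$ and $\sinh\rho$.

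The lower bounds concern chosen inputs and do not show that training finds such configurations. The upper bounds hold for all inputs in the ball, but they require unit row sums and centered node-wise maps. They therefore exclude general biases, and weights applied at $p\ne o$ that push features outward. They also exclude derivatives taken through feature-dependent reference points or attention weights. The optimal bounds for those architectures remain to be found.

## A Riemannian Geometry

See [14] for background. At a given point, we identify vectors and covectors using $g$.

### A.1 Normal Charts

Let $\nabla^p$ be the flat connection of the chart $\log_p$. Then $\Gamma_p=\nabla-\nabla^p$ is a tensor, symmetric in its two arguments. Along a $p$-line with velocity $e$, let $V$ be a $p$-constant vector field and $\xi$ a $p$-constant covector field. Then

$$
\nabla_ee=\Gamma_p(e,e),\qquad\nabla_eV=\Gamma_p(e,V),\qquad\tfrac12(|\xi|^2)'=-\langle\Gamma_p(e,\xi),\xi\rangle. \tag{4}
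$$

Let $t=d(p,\cdot)$ and $n=\nabla t$, and let $\Pi$ be the orthogonal projection onto $n^\perp$. In the chart, $n=z/|z|$. Gauss's lemma gives $\nabla^p_vn=\Pi v/t$, so

$$
\Gamma_p(n,\cdot)=\operatorname{Hess}t-\Pi/t. \tag{5}
$$

This operator is symmetric. In curvature $-1$, it equals $(\coth t-1/t)\Pi$.

Choose the sign of the curvature tensor so that $\mathrm{Rm}(v,u,u,v)$ is the sectional curvature of an orthonormal pair. In normal coordinates at $p$, the metric has the Taylor expansion

$$
g_z(v,v)=|v|^2-\tfrac13\mathrm{Rm}_p(v,z,z,v)+O(|z|^3).
$$

Differentiating in direction $e$ gives $\langle\Gamma_p(e,v),v\rangle=-\frac13\mathrm{Rm}_p(v,z,e,v)+O(|z|^2)$. Now take $z=\log_po$. Parallel transport from $p$ to $o$ sends $z$ to $-\log_op$, agrees with $D\exp_p$ up to $O(r^2)$, and sends $\mathrm{Rm}_p$ to $\mathrm{Rm}_o+O(r)$. Thus, uniformly over $p\in\mathbb B_r$ and unit $e,v\in T_o\mathcal M$,

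$$
\langle\Gamma_p(e,v),v\rangle=\tfrac13\mathrm{Rm}_o(v,\log_op,e,v)+O(r^2). \tag{6}
$$

### A.2 Convexity of Balls

Suppose that no nonconstant $p$-line in $\mathbb B_R$ meets $\partial\mathbb B_R$ at an interior parameter value. Then $\log_p(\mathbb B_R)$ is convex.

To see this, let $\Omega$ be the image of the open ball. The pairs of points whose connecting segment lies in $\Omega$ form a nonempty open subset of $\Omega\times\Omega$. This subset is also closed, because a limiting segment lies in $\overline\Omega$ and cannot touch the boundary. Since $\Omega$ is connected, it is convex, and so is its closure.

### A.3 Linear Layers

In curvature $-1$, normal coordinates at $o$ give

$$
g_z(v,v)=|v|^2+\frac{\sinh^2|z|-|z|^2}{|z|^4}\,|v\wedge z|^2 ,
$$

with Euclidean norms on the right. The coefficient increases with $|z|$, since its power series has positive coefficients. A matrix with $\|W\|_2\le1$ increases none of $|z|$, $|v|$ and $|v\wedge z|$. Hence $\exp_o\circ W\circ\log_o$ is $1$-Lipschitz and fixes $o$. The same holds for ReLU, which is piecewise a coordinate projection.

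## B Example: Sensitivity for a Regular Tree

We prove Proposition 1 and equation (3).

**The features.** Fix integers $1\le m<q$. Let $\mathcal T$ be the $(q+1)$-regular tree and $\mathcal T'$ an $(m+1)$-regular subtree. Give adjacent nodes of $\mathcal T'$ opposite signs, and give every other node the sign of the nearest node of $\mathcal T'$. Define $\delta\in(0,R)$ and $s_a$ by

$$
R=\delta\left(1+\frac{2q(m+1)}{(q-1)(q-m)}\right),\qquad s_a=R-(R-\delta)q^{-a}\quad(a\ge0).
$$

A node of sign $\pm$ at distance $a$ from $\mathcal T'$ receives the input $\gamma(\pm s_a)\in\mathbb B_R$. Positive nodes use the reference point $p$, and negative nodes use $p'$.

Direct substitution gives

$$
s_{a-1}+qs_{a+1}=(q+1)s_a\quad(a\ge1),\qquad-(m+1)s_0+(q-m)s_1=(q+1)s_0.
$$

So the parameter at each node is the average of the parameters at its neighbors. Both $\log_p\gamma(s)$ and $\log_{p'}\gamma(s)$ are affine in $s\in[-R,R]$. Hence every layer leaves all features unchanged.

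**The Jacobian.** The derivative along an edge is $1/(q+2)$ times $D\exp\circ D\log$, taken at the reference point of the receiving node. This composition transports a vector while keeping it constant in the corresponding chart. Use a parallel frame along $\gamma$. By (4), the transports into a positive node and into a negative node, along edges of $\mathcal T'$, are

$$
M_+=I+2\delta\,\Gamma_p(u,\cdot)+O(\delta^2),\qquad M_-=I-2\delta\,\Gamma_{p'}(u,\cdot)+O(\delta^2).
$$

Thus $M=M_+M_-$ satisfies $(M-I)/(4\delta)\to B$ as $\delta\to0$. By continuity of eigenvalues, its spectral radius satisfies

$$
\tfrac12\log\operatorname{spr}(M)\ge2\delta\,\lambda_{\max}(B)-o(\delta). \tag{7}
$$

Let $i$ be a positive node of $\mathcal T'$, and let $S$ consist of the $(m+1)m^{\ell-1}$ nodes of $\mathcal T'$ at distance $\ell$ from $i$. Each $j\in S$ is reached by exactly one walk of length $\ell$. For even $\ell$, this gives $J_{ij}=(q+2)^{-\ell}M^{\ell/2}$. Put $P=(\tilde A^\ell)_{iS}$, so that $P\ge(m/(q+2))^\ell$. Then

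$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_S^{(0)}}\right\|=P\,\|M^{\ell/2}\|\ge\tau^\ell P^{1-\theta},
\qquad\tau=\Big(\frac m{q+2}\Big)^\theta\operatorname{spr}(M)^{1/2}.
$$

**The parameters.** Take $m=N^2$ and $q=N^2+N$, and let $N\to\infty$. Then $\delta\sim R/(2N)$ and $\log((q+2)/m)\sim1/N$. By (7),

$$
\log\tau\ge\frac{R\lambda_{\max}(B)-\theta-o(1)}N .
$$

Fix $N$ so large that this is positive, and put $\Delta=q+1$.

The output at $i$ and its derivatives depend only on the ball of radius $\ell$ around $i$. We may therefore replace $\mathcal T$ by a finite $\Delta$-regular graph of girth greater than $2\ell+1$. Such graphs exist for every $\ell$ [15]. This proves Proposition 1. ∎

**The binary tree.** For $q=2$ and $m=1$, the subtree is a line and $\delta=R/9$. In hyperbolic space, take $p=\gamma(-r)$. At distance $t$, the differential of the exponential map preserves radial lengths and multiplies transverse lengths by $\beta(t)$. So both $M_+$ and $M_-$ fix the direction of $\gamma$ and multiply its orthogonal complement by $\beta(r+\delta)/\beta(r-\delta)$. This proves (3) for every $\ell$. On the sphere, the transverse factor is $\sin t/t$, and we take $p=\gamma(r)$.

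**A single source.** The exponent does not improve if (2) is required only for single nodes. Truncate $\mathcal T$ at depth $\ell$, and let each node of $S$ receive its only message from a new node $j$ with the same feature. Let $j$ and the other leaves receive messages only from themselves. In this directed graph, the features are still stationary. The sensitivity and walk probability for $j$ after $\ell+1$ layers equal those computed above for $S$.

## C Proof of Lemma 1

Convexity and centering keep all features in $\mathbb B_R$. Let $i_0=i,i_1,\dots,i_\ell$ be the random walk with transition matrix $\tilde A$, and put $X_t=x_{i_t}^{(\ell-t)}$. Starting from a unit covector $\xi_0$ at $X_0$, we define covectors $\xi_t$ at $X_t$.

Given the walk up to time $t<\ell$, let $p$ and $\sigma$ be the reference point and node-wise map that produce $X_t$. Write $X_t=\sigma(Y_t)$, where $Y_t$ is the aggregated point in (1). Put $\zeta_t=c^{-1}D\sigma(Y_t)^\top\xi_t$. Extend $\zeta_t$ to a $p$-constant covector field, and let $\xi_{t+1}$ be its value at $X_{t+1}$. The chain rule gives

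$$
J_{ij}^\top\xi_0=c^\ell\,\mathbb E\big[\xi_\ell\mathbf 1_{\{i_\ell=j\}}\big]. \tag{8}
$$

The conditional mean of $\log_pX_{t+1}$ is $\log_pY_t$. Therefore

$$
\mathbb E\big[\Phi(X_{t+1},\xi_{t+1})\mid i_0,\dots,i_t\big]\le\Phi(Y_t,\zeta_t)\le\Phi(X_t,\xi_t).
$$

The first inequality is Jensen's. The second holds because $|\zeta_t|\le|\xi_t|$, $d(o,X_t)\le d(o,Y_t)$, and $\phi$ is nonincreasing. Iterating gives $\mathbb E|\xi_\ell|^\lambda\le\phi(0)/\phi(R)$. By (8) and Hölder's inequality,

$$
\sum_{j\in S}|J_{ij}^\top\xi_0|\le c^\ell\,\mathbb E\big[|\xi_\ell|\mathbf 1_{\{i_\ell\in S\}}\big]\le c^\ell\Big(\frac{\phi(0)}{\phi(R)}\Big)^{1/\lambda}\big((\tilde A^\ell)_{iS}\big)^{1-1/\lambda}.
$$

Taking the maximum over $\xi_0$ finishes the proof. ∎

## D Proof of Theorem 1

Rescale the metric so that $k=-1$ and $R=\rho$. Consider a $p$-line with velocity $e$ and a nonzero $p$-constant covector field $\xi$, and put $f=|\xi|$. Primes denote derivatives along the line. To test concavity at a point, we may scale the parameter and $\xi$ so that $|e|=f=1$ there.

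Let $T$ be the component of $\Gamma_p(e,e)+2f'e$ along $e$, and let $N$ be the length of its component orthogonal to $e$. We first prove estimates that are uniform in $p$.

**Lemma 2.** *With this normalization,*

$$
\max\{f'',f'^2\}\le1-N^2/4,\qquad T^2+2N^2\le4 .
$$

*Proof.* By continuity, we may assume that the distance $t$ from $p$ is positive. Put

$$
\nu=\frac t{\sinh t},\qquad L=\coth t-\frac1t,\qquad E=\frac{1-\nu^2}t .
$$

Then $d\nu/dt=-L\nu$ and $dL/dt=E/t$. Moreover,

$$
\frac{2L+E}t=1-L^2,\qquad0\le E\le L,\qquad L+E\le1. \tag{9}
$$

The identity is a direct calculation. The bound $E\le L$ holds because $L/t=\sum_{j\ge1}2/(t^2+\pi^2j^2)$ is decreasing. The last bound is equivalent to $1-e^{-2t}\le2t$.

Let $n$ be the unit radial vector from $p$. Decompose $e=\alpha n+e_\perp$ and $\xi=\mu n+\eta$ orthogonally, and put $b=|e_\perp|$ and $w=\langle\eta,e_\perp\rangle$. At our point, $\alpha^2+b^2=\mu^2+|\eta|^2=1$.

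*The acceleration.* A $p$-line is a geodesic of $dt^2+t^2d\vartheta^2$, while the hyperbolic metric is $dt^2+\sinh^2t\,d\vartheta^2$. Subtracting the two expressions for the acceleration gives

$$
\Gamma_p(e,e)=2L\alpha\,e_\perp-(L+E)b^2\,n .
$$

Consequently,

$$
N=b\big(2L\alpha^2+(L+E)b^2\big)\le2Lb,\qquad T=(L-E)\alpha b^2+2f'. \tag{10}
$$

*The covector.* Let $|\xi|_0$ be the Euclidean norm of $\xi$ in the chart, which is constant. Along the line,

$$
f^2=\nu^2|\xi|_0^2+(1-\nu^2)\mu^2,\qquad|\eta|^2=\nu^2(|\xi|_0^2-\mu^2).
$$

We have $t'=\alpha$ and $t''=\nu^2b^2/t$. The function $t\mu$ is affine, with derivative $\xi(e)=\alpha\mu+w$. Hence

$$
\mu'=\frac wt,\qquad\mu''=-\frac{2\alpha w+\nu^2b^2\mu}{t^2}.
$$

Differentiating $f^2$ now gives

$$
f'=-L\alpha|\eta|^2+E\mu w \tag{11}
$$

and

$$
f''+f'^2=\Big[\Big(2L^2-\frac Et\Big)\alpha^2-\frac{L\nu^2b^2}t\Big]|\eta|^2+\frac{4L\nu^2-2E}t\,\alpha\mu w+\frac Et\big(w^2-\nu^2b^2\mu^2\big).
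$$

Discard the three nonpositive terms $-E\alpha^2|\eta|^2/t$, $-L\nu^2b^2|\eta|^2/t$ and $-E\nu^2b^2\mu^2/t$. Then use $-f'^2\le2L\alpha f'+L^2\alpha^2$ and (11) to obtain

$$
f''\le L^2\alpha^2+\frac{2L(1+\nu^2)-2E}t\,\alpha\mu w+\frac Et\,w^2 .
$$

By (9), the coefficient of $\alpha\mu w$ lies in $[0,4L/t]$. Also $|\alpha\mu w|\le(|\alpha|b)(|\mu||\eta|)\le1/4$ and $w^2\le1$. Using (9) and (10), we conclude that

$$
f''\le L^2\alpha^2+\frac{L+E}t\le1-L^2b^2\le1-\frac{N^2}4 .
$$

*The remaining bounds.* Hold $e$ and $\xi$ fixed and regard $L,E$ as free variables. By (10) and (11), the quantities $f',N,T$ are linear in $(L,E)$. So $f'^2+N^2/4$ and $T^2+2N^2$ are convex in $(L,E)$. By (9), it suffices to bound them at the vertices $(0,0)$, $(1,0)$ and $(0,1)$. Both vanish at $(0,0)$.

At $(1,0)$, we have $|f'|\le|\alpha|$, $N=b(2-b^2)$ and $|T|\le|\alpha|(2-b^2)$. Hence $f'^2+N^2/4\le1$ and

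$$
T^2+2N^2\le(1+b^2)(2-b^2)^2=4-3b^4+b^6\le4.
$$

At $(0,1)$, we have $|f'|\le b/2$, $N=b^3$ and $|T|\le|\alpha|b^2+b$. Hence $f'^2+N^2/4\le1/2$ and

$$
T^2+2N^2\le2\alpha^2b^4+2b^2+2b^6=2b^4+2b^2\le4.\qquad∎
$$

**Proof of (a).** Let $\lambda=1/\theta$, $h=\sinh d(o,x)$ and $H=\cosh d(o,x)$. Throughout $\mathbb B_R$, we have $h<1/\lambda\le1$. Let $\omega$ be the unit radial vector from $o$, chosen arbitrarily at $x=o$, and put $a=\langle e,\omega\rangle$. Since $\operatorname{Hess}H=Hg$,

$$
H'=ha,\qquad H''=H+h\langle\Gamma_p(e,e),\omega\rangle. \tag{12}
$$

If a $p$-line is tangent to $\partial\mathbb B_R$, then $\omega\perp e$, and Lemma 2 gives

$$
H''\ge H-hN\ge\sqrt{1+h^2}-\sqrt2\,h>0.
$$

So no $p$-line touches the boundary from inside. By Appendix A.2, $\log_p(\mathbb B_R)$ is convex.

We take Burkholder's function in the form

$$
\Phi=U(\lambda h)f^\lambda,\qquad U(y)=(1-y)e^y .
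$$

The function $U$ is positive and decreasing on $[0,1)$. The composition $U(\lambda h)$ is $C^2$ even at $o$, because $h$ is the norm of a smooth vector-valued map and the power series of $U$ has no linear term. Using $U'(y)=-ye^y$ and $f=1$, we find $\Phi''=-\lambda^2e^{\lambda h}Q$, where

$$
Q=\tfrac12(h^2)''-f'^2+\lambda h(h'+f')^2-\Big(\frac1\lambda-h\Big)(f''-f'^2). \tag{13}
$$

The third term is understood to be zero at $o$. It remains to prove $Q\ge0$.

By (12) and $h^2=H^2-1$, we have $h'=Ha$ away from $o$, and

$$
\tfrac12(h^2)''=H'^2+HH''\ge1+h^2+hH\langle\Gamma_p(e,e),\omega\rangle .
$$

By Lemma 2, the number $1-N^2/4-f'^2$ is nonnegative and at least $f''-f'^2$. Since $\lambda\ge1$ and $0\le1/\lambda-h\le1-h$,

$$
\begin{aligned}
Q&\ge1+h^2+hH\langle\Gamma_p(e,e),\omega\rangle-f'^2+h(Ha+f')^2-(1-h)\Big(1-\frac{N^2}4-f'^2\Big)\\
&=h+h^2+(1-h)\frac{N^2}4+hH^2a^2+hH\big\langle\Gamma_p(e,e)+2f'e,\,\omega\big\rangle .
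\end{aligned}
$$

The last inner product is at least $Ta-N$. Lemma 2 also gives $H^2a^2+THa\ge-T^2/4\ge N^2/2-1$. Hence

$$
Q\ge h^2+(1+h)\frac{N^2}4-hHN\ge hN\big(\sqrt{1+h}-\sqrt{1+h^2}\big)\ge0 .
$$

The second step is the inequality of arithmetic and geometric means, and the third uses $h\le1$.

Lemma 1 now applies with $\phi(s)=U(\lambda\sinh s)$. Here $\phi(0)=1$ and $\phi(R)\ge1-\lambda\sinh\rho$, which gives the stated constant. ∎

**Proof of (b).** Take $p=\gamma(-r)$ and $p'=\gamma(r)$. By (5), $B=L(r)\Pi$, and $L(r)\to1$ as $r\to\infty$. Choose $r$ with $\theta<\rho L(r)$ and apply Proposition 1. ∎

## E Proof of Theorem 2

Fix a finite $r$ smaller than the injectivity radius at $o$, and define

$$
\Lambda(r)=\max\big\{|\langle\Gamma_p(e,v),v\rangle|:\ p\in\mathbb B_r,\ e,v\in T_o\mathcal M,\ |e|=|v|=1\big\}.
$$

We first show that

$$
\limsup_{R\to0}\frac{\theta_*(R,r)}R\le\Lambda(r). \tag{14}
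$$

Fix $\Lambda(r)<\Lambda_1<\Lambda_2$. Put $h=\Lambda_1d(o,x)$ and $\lambda=1/(\Lambda_2R)$. For small $R$, we have $\lambda\ge1$ and $\lambda h\le\Lambda_1/\Lambda_2<1$ on $\mathbb B_R$.

The map $(p,x)\mapsto\log_px$ is smooth near the compact set $\mathbb B_r\times\{o\}$. Normalize $|e|=f=1$ as in Appendix D. By (4) and compactness, the following estimates hold uniformly over $p\in\mathbb B_r$ and $x\in\mathbb B_R$:

$$
|f'|\le\Lambda(r)+O(R),\qquad f''=O(1),\qquad\tfrac12(h^2)''=\Lambda_1^2+O(R).
$$

For the last estimate, note that $\frac12d(o,\cdot)^2$ has Hessian $g+O(R)$ and gradient $O(R)$, while $\Gamma_p$ is bounded. In particular, $h^2$ is strictly convex along $p$-lines in $\mathbb B_R$, so $\log_p(\mathbb B_R)$ is convex by Appendix A.2.

Identity (13) uses only differentiation and remains valid for this $h$. It gives

$$
Q\ge\Lambda_1^2-\Lambda(r)^2-O(R)>0
$$

for small $R$. Lemma 1, with $\phi(s)=U(\lambda\Lambda_1s)$, yields $\theta_*(R,r)\le\Lambda_2R$. Letting $\Lambda_2$ decrease to $\Lambda(r)$ proves (14).

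**Variable curvature.** Put $\kappa=\max\{|k|,|K|\}$. For unit $v$, the symmetric bilinear form $\mathrm{Rm}_o(v,\cdot,\cdot,v)$ has norm at most $\kappa$. So (6) gives $\Lambda(r)\le\kappa r/3+O(r^2)$, and (14) proves the upper bound.

For the lower bound, choose an orthonormal pair $u,v$ whose sectional curvature has absolute value $\kappa$. By (6), one of the two orderings of $p,p'$ gives

$$
\langle Bv,v\rangle=\kappa r/3+O(r^2).
$$

Proposition 1 then yields $\theta_*(R,r)\ge R\lambda_{\max}(B)\ge\kappa rR/3-O(r^2R)$.

**Hyperbolic space.** Rescale to $k=-1$. By (9), (11) and the Cauchy–Schwarz inequality,

$$
|f'|\le L|\eta|\big(|\alpha||\eta|+|\mu|b\big)\le L .
$$

Since $L$ is increasing, $\Lambda(r)\le L(r)$. Proposition 1, with $B=L(r)\Pi$, gives $\theta_*(R,r)\ge RL(r)$. Together with (14), this shows that $\theta_*(R,r)/R\to L(r)=\frac{d}{dr}\log\beta(r)$. ∎
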